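\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\hat}{\widehat}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}

\begin{document}
\title{Cross-Validation Can Reduce the Coverage\\ of the Conformal Lasso to Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact conformal Lasso has distribution-free coverage $1-\alpha$ when its
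penalty is fixed in advance. In applications the penalty is often
cross-validated on the training sample and then held fixed while the test point
is added. We show that the guarantee cannot be extended to this practice. For
every fixed $K\ge2$ and every prescribed grid of $L\ge K/\alpha$ penalties, we
construct i.i.d.\ linear models with Gaussian noise and at most $n^3$ covariates
in which $K$-fold cross-validation drives the coverage to zero as $n\to\infty$.
For leave-one-out cross-validation on a fixed grid, the worst-case coverage
converges to exactly $\max(1-L\alpha,0)$. A single hold-out set of size $m$
behaves differently. It loses at most $L\sqrt{2\log L/m}$ for any i.i.d.\ data
and any symmetric estimators, and a Lasso example loses a constant once $L$ is
of order $\sqrt m$. The designs in our examples are adversarial and depend on
$n$, and the selected fits nearly interpolate most of the sample.
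\end{abstract}

\section{Introduction}\label{sec:intro}

Full conformal prediction refits a model with a candidate test point included
and ranks the resulting residuals \citep{VGS05}. For the Lasso, \citet{Lei17}
showed that all of these refits lie on one piecewise linear path, so the
prediction set can be computed exactly from a single fit. Both the algorithm and
the coverage guarantee treat the penalty $\lambda$ as a constant.

A user has to choose $\lambda$. The convenient way is to cross-validate once on
the $n$ training points and run the algorithm at the selected value. The real
data examples of \citet{Lei17} do this, using cross-validation with confidence
\citep{Lei20}, and find empirical coverage close to the nominal level. The test
point takes no part in the selection, so the exchangeability argument no longer
applies. \citet{Hebiri10} had pointed out the same difficulty for a related
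choice of $\lambda$. One might still expect the loss to vanish with $n$, since
only one number is selected and it is selected for its prediction error.

The existing theory supports this expectation in some settings. \citet{GC25}
prove that full conformal prediction remains asymptotically valid after tuning
on the training data alone, for $\ell_2$-regularized regression in an elliptical
linear model with $p$ proportional to $n$. \citet{YK21} and \citet{LZB24} bound
or correct the effect of choosing among conformal sets by their size. The
closest negative result is due to \citet{BB23}. They design a symmetric
algorithm, based on a modular sum of the data, whose conformal set almost never
covers for a fraction $\alpha$ of training samples. That algorithm is built for
the purpose, and its marginal coverage is still valid.

In this paper the estimator is the Lasso, the selection rule is ordinary
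cross-validation, and only the distribution is adversarial. Our main result is
that the marginal coverage can tend to zero whenever $K$-fold cross-validation
is run on a prescribed grid of $L\ge K/\alpha$ penalties. Ten folds and one
hundred penalties are enough at nominal level $90\%$. The example is a correctly
specified linear model with Gaussian noise and $p\le n^3$. Searching over all
penalties above the bottom of the grid does not help, and neither does
cross-validation with confidence on the grid.

We also obtain the following results.
\begin{enumerate}
\item With leave-one-out cross-validation on a fixed grid, the worst-case
coverage converges to $\max(1-L\alpha,0)$. This is the union bound, which would
hold even if the penalty were chosen after seeing the test response.
\item The worst case of \citet{BB23} for training-conditional coverage is
attained asymptotically by the Lasso with a fixed penalty.
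\item Selection on one hold-out set of size $m$, followed by conformal
prediction on the \emph{entire} sample, loses at most $L\sqrt{2\log L/m}$ for
i.i.d.\ data and symmetric estimators. For the Lasso on a geometric grid, a
constant loss is possible when $L$ is of order $\sqrt m$. Thus, in the worst
case, one split tolerates about $\sqrt m$ candidates, whereas using a split in
both directions can fail completely with $\lceil 2/\alpha\rceil$.
\end{enumerate}

Our tool is a design on which the optimality conditions of the Lasso compute an
integer sum of the sample exactly. Its predictions and the order of its
residuals then follow prescribed rules in this sum and in $\lambda$. The rule
for the residuals is the modular one of \citet{BB23}. The rule for the
predictions makes the folds, none of which sees the whole sum, jointly select a
penalty at which the test point is rejected. The idea of treating the folds as
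voters was suggested by the voting puzzle of \citet{ABFR94}.

Section~\ref{sec:background} defines the procedures. Section~\ref{sec:main}
gives the construction and treats the three validation schemes in turn.
Section~\ref{sec:discussion} discusses the scope of the results.

\section{Background}\label{sec:background}

\subsection{The conformal Lasso}
Let $(X_i,Y_i)_{i=1}^{n+1}$ be i.i.d.\ in $\mathbb R^p\times\mathbb R$, and fix
$\alpha\in(0,1)$. For an index set $I$ and $\lambda>0$, let
\[
\hat\beta_I(\lambda)\in\arg\min_\beta\
\frac12\sum_{i\in I}(Y_i-X_i'\beta)^2+\lambda\|\beta\|_1 .
\]
If there are several minimizers, any of them may be used. Let
$r_1(y),\dots,r_{n+1}(y)$ be the residuals of the fit to all $n+1$ points with
$Y_{n+1}$ replaced by $y$. The conformal set is
\begin{equation}\label{eq:C}
\hat C_\lambda=\Big\{y:\ \#\{i\le n+1:|r_i(y)|\ge|r_{n+1}(y)|\}>\alpha(n+1)\Big\}.
\end{equation}
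For nonrandom $\lambda$, exchangeability gives
$P(Y_{n+1}\in\hat C_\lambda)\ge1-\alpha$. The rank conventions of \citet{Lei17}
give subsets of \eqref{eq:C}, so our negative results apply to them too.

\begin{definition}
A prediction set \emph{collapses} if it contains no $y$ with $1/n\le|y|\le n$.
\end{definition}

Our responses will be $N(1,1)$ or identically $1$. With probability tending to
one, $Y_{n+1}$ then lies outside every collapsed set, and the search range of
\citet{Lei17} lies in $[-n,n]$. The reported part of a collapsed set therefore
has length at most $2/n$.

\subsection{Choosing the penalty by validation}
Let $V_1,\dots,V_K$ be disjoint subsets of $\{1,\dots,n\}$ of size $m\le n/2$,
chosen independently of the data. Put $I_k=\{1,\dots,n\}\setminus V_k$ and
\[
\CV(\lambda)=\sum_{k=1}^K\sum_{i\in V_k}\big(Y_i-X_i'\hat\beta_{I_k}(\lambda)\big)^2 .
\]
We consider three schemes: \emph{$K$-fold} ($K\ge2$ fixed and $n=Km$),
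\emph{leave-one-out} ($K=n$ and $V_k=\{k\}$), and \emph{hold-out} ($K=1$).

\begin{definition}
Given a nonrandom grid $0<\lambda_1<\dots<\lambda_L$, a \emph{CV choice} is any
$\hat\lambda\ge\lambda_1$ with $\CV(\hat\lambda)\le\min_l\CV(\lambda_l)$. A
\emph{grid choice} is a CV choice that belongs to the grid.
\end{definition}

A minimizer of $\CV$ over $[\lambda_1,\infty)$, or over any subset of it that
contains the grid, is a CV choice. The reported set is
$\hat C_{\gamma\hat\lambda}$ for a fixed constant $\gamma>0$. This constant
allows for the usual rescalings of the penalty between the folds and the full
sample.

\section{Coverage of the conformal Lasso after validation}\label{sec:main}

\subsection{A design on which the Lasso computes a sum}
Throughout, $n$ is large. The grid may depend on $n$, provided that
$\lambda_{l+1}/\lambda_l>\exp(12\delta)$ for a fixed $\delta>0$. Every fixed grid
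qualifies. We use the following notation.
\begin{itemize}
\item $Q$ is a prime in $(\log n,2\log n]$, $M=n^2Q$, and $\pi=n^{-3/4}$.
\item The \emph{label} $J$ equals $0$ with probability $\pi$ and is otherwise
uniform on $\{1,\dots,M\}$. The covariate vector will be $X=\phi(J)$.
\item The response $Y$ is independent of $J$, and is either $N(1,1)$ or
identically $1$.
\item $g(j)$ is the integer congruent to $j$ modulo $Q$ with $|g(j)|<Q/2$, and
$h_i=\sign(Y_i)g(J_i)$.
\item For an index set $I$, $I^\circ=\{i\in I:J_i\ne0\}$. We put
\[
T=\sum_{i\le n}h_i,\qquad T_k=\sum_{i\in I_k}h_i,\qquad
Z_k=\sum_{i\in I_k^\circ}|Y_i| .
\]
\end{itemize}

\begin{definition}
A \emph{program} consists, for each $n$, of functions
$v_1,\dots,v_L:\mathbb Z^2\to\mathbb R$ and $Q$-periodic sets
$B_1,\dots,B_L\subset\mathbb Z$ whose densities are at most $\alpha+o(1)$,
uniformly in $l$. Its \emph{votes} are
\begin{equation}\label{eq:W}
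W_l=\sum_{k=1}^K Z_k\sum_{i\in V_k^\circ}Y_i\,v_l\big(T_k,g(J_i)\big).
\end{equation}
We write $\cE$ for the event that $T\in B_l$ for every $l$ that maximizes $W_l$.
\end{definition}

We will arrange that validation selects an index with the largest vote, and that
the conformal set for index $l$ collapses when $T\in B_l$.

\begin{theorem}\label{thm:program}
For each of the three schemes and every program, there are maps
$\phi:\{0,\dots,M\}\to\mathbb R^p$ such that, with $X=\phi(J)$,
\[
P\big(\cE\text{ occurs, and }\hat C_{\gamma\hat\lambda}\text{ does not collapse
for some grid choice }\hat\lambda\big)\to0 .
\]
For the $K$-fold scheme the same holds with all CV choices. Every function of
$J$ is a linear function of $X$. If the grid is fixed, then $p\le n^3$ for large
$n$.
\end{theorem}

In particular $1=X'\beta^*$ for some $\beta^*$. In the Gaussian case we thus have
$Y=X'\beta^*+\xi$, with $\xi\sim N(0,1)$ independent of $X$.

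\subsubsection{The covariates}
Each nonzero label receives its own columns, which let the Lasso nearly
interpolate an observation with that label. These columns come in many almost
identical versions, indexed by a guess of the sum and of the penalty. We scale
them so that the correct guess is the cheapest, using the representation of a
nearest-point rule by tangent planes of a paraboloid \citep{Aur87}. Observations
with label $0$ are left almost unfitted. The size of their residuals relative to
$\lambda$ reveals the penalty.

For $x,x'>0$ write $d(x,x')=|\log(x/x')|/\delta$. Put
\[
a_l=\frac{(n-m)\pi}{\lambda_l},\qquad a_l'=\frac{n\pi}{\gamma\lambda_l}.
\]
Distinct $a_l$ are at $d$-distance more than $12$, and so are distinct $a_l'$.
Let $a_{\min}$ and $a_{\max}$ be the extremes of these $2L$ numbers, and set
\[
\cT=\mathbb Z\cap[-n^{2/3},n^{2/3}],\qquad
\cC=\exp(\delta\mathbb Z)\cap[\exp(-8\delta)a_{\min},\ \exp(8\delta)a_{\max}].
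\]
Call a number \emph{in range} if it lies in $[\min\cC,\max\cC]$. Every number
within $d$-distance $6$ of some $a_l$ or $a_l'$ lies in the interior of this
interval. Let $\zeta$ be the smallest gap between two points of $\cC\cup(-\cC)$,
and let $\Gamma=400n^2/\zeta^2$. Choose $\kappa>0$ such that
$|\kappa v_l(t,g(j))|\le1/(8(n+1))$ for all $l$, all $j$ and all $t\in\cT$.

For $s=(t,c)\in\cT\times\cC$, $1\le j\le M$ and $\sigma=\pm1$, define
\begin{align*}
G_s(j)&=\begin{cases}8n+\kappa v_l(t,g(j))&\text{if } d(c,a_l)\le2,\\
0&\text{if there is no such }l,\end{cases}\\
w_{j,\sigma,s}&=\begin{cases}j/(8M)&\text{if } d(c,a_l')\le6\text{ and }
t-\sigma g(j)\in B_l\text{ for some }l,\\ 0&\text{otherwise.}\end{cases}
\end{align*}
Let $\epsilon>0$ be a small parameter, which is chosen last. Put
\[
F_s(0)=\epsilon\Gamma c,\qquad F_s(j)=t\,g(j)+G_s(j),\qquad
b_{j,\sigma,s}=\frac{\Gamma c^2}{2}+\frac{t^2}{2}+w_{j,\sigma,s}.
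\]
Note that $|t\,g(j)|\le n$ and $|F_s(j)|\le10n$ for $j\ge1$. The coordinates of
$\phi$ are
\begin{equation}\label{eq:phi}
\phi_{j,\sigma,s}(x)=\frac{\sigma\mathbf 1(x=j)+\epsilon F_s(x)}
{\epsilon(1+\epsilon b_{j,\sigma,s})},\qquad x\in\{0,\dots,M\}.
\end{equation}
The two columns $(j,\pm1,s)$ span $\mathbf 1(x=j)$ and $F_s$. Since
$F_s(0)\ne0$, the columns span all functions of the label. For a fixed grid
$|\cC|$ is bounded, so $p=2M|\cT||\cC|=O(n^{8/3}\log n)$.

\subsubsection{A single fit}
Consider at most $n+1$ observations whose nonzero labels are distinct and whose
responses lie in $[-n,n]$. Suppose that the responses with label $0$ have sum
$A\ge1$. Let $\cJ$ be the set of nonzero labels present. Take any Lasso solution
$\beta$ at a penalty $\lambda\ge\min(1,\gamma)\lambda_1$, and write
$f(x)=\phi(x)'\beta$. For $j\in\cJ$, let $y_{[j]}$ and $r_{[j]}$ be the response
and residual with label $j$. Define
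\[
a=\frac{\text{sum of the residuals with label }0}{\lambda},\qquad
\theta_{j,\sigma,s}=\frac{|\beta_{j,\sigma,s}|}{\epsilon(1+\epsilon b_{j,\sigma,s})},
\qquad\theta_j=\sum_{\sigma,s}\theta_{j,\sigma,s}.
\]
A column is \emph{active} if its coefficient is nonzero, and $e$ denotes the sign
of that coefficient. In the next lemma $n$ is fixed and $\epsilon\to0$. The
$O(\cdot)$ terms are uniform over the data, penalties and solutions just
described.

\begin{lemma}\label{lem:fit}
The following hold for all sufficiently small $\epsilon$.
\begin{enumerate}
\item[(a)] Every active column has $j\in\cJ$. Moreover
$\theta_j\le|y_{[j]}|+O(\epsilon)$ for $j\in\cJ$, $f(0)=O(\epsilon^2)$,
$\lambda a=A+O(\epsilon^2)$, and
\begin{equation}\label{eq:fresh}
f(x)=\epsilon\sum_{\rm active}e\,\theta_{j,\sigma,s}F_s(x)\qquad
\text{for }x\notin\cJ .
\end{equation}
\item[(b)] Consider an active column with $s=(t,c)$. If $a$ is in range, or if
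$c$ is not an endpoint of $\cC$, then $e=1$ and $d(c,a)\le1$.
\item[(c)] Suppose that $a$ is in range, that $|y_{[j]}|\ge n^{-2}$ for all
$j\in\cJ$, and that $\tau=\sum_{j\in\cJ}\sign(y_{[j]})g(j)$ lies in $\cT$. Then
every active column has $t=\tau$. For $j\in\cJ$ we have
$\theta_j=|y_{[j]}|+O(\epsilon)$ and the exact identity
\begin{equation}\label{eq:resid}
|r_{[j]}|=\epsilon\lambda\Big(1+\epsilon\min_{c\in\cC:\ d(c,a)\le1}
\big[\psi(c)+w_{j,\sign(y_{[j]}),(\tau,c)}\big]\Big),
\end{equation}
where $\psi$ does not depend on $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $u_j=r_{[j]}/(\epsilon\lambda)$ for $j\in\cJ$ and $u_j=0$ for the other
nonzero labels. Let $D_s=\Gamma ca+\sum_{j\in\cJ}F_s(j)u_j$. By \eqref{eq:phi},
the optimality conditions say that
\begin{equation}\label{eq:kkt}
e(\sigma u_j+\epsilon D_s)\le1+\epsilon b_{j,\sigma,s}
\qquad\text{for all }(j,\sigma,s)\text{ and }e=\pm1,
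\end{equation}
with equality if the column is active with sign $e$.

(a) Write $\sigma_j=\sign(u_j)$. Adding \eqref{eq:kkt} for
$(\sigma,e)=(\sigma_j,1)$ and $(-\sigma_j,-1)$ gives
$|u_j|\le1+O(\epsilon)\le2$. Comparison with $\beta=0$ shows that the residual
vector is no longer than the response vector. Hence $a$, all $D_s$, and all
fitted values in the sample are $O(1)$. Equality in \eqref{eq:kkt} therefore
forces $e\sigma u_j=1+O(\epsilon)$. So an active column has $j\in\cJ$ and
$e\sigma=\sigma_j$, and
\[
f(x)=\sigma_x\theta_x\mathbf 1(x\in\cJ)
+\epsilon\sum_{\rm active}e\,\theta_{j,\sigma,s}F_s(x).
\]
This proves \eqref{eq:fresh}. It also gives
$\sum_j\theta_j\le\sum_{j\in\cJ}|f(j)|+O(\epsilon)\sum_j\theta_j$, so
$\sum_j\theta_j=O(1)$. Consequently $f(0)=O(\epsilon^2)$,
$\lambda a=A+O(\epsilon^2)>0$, and
\begin{equation}\label{eq:split}
y_{[j]}=\sigma_j\big(\epsilon\lambda|u_j|+\theta_j\big)+O(\epsilon),\qquad j\in\cJ .
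\end{equation}
The bound on $\theta_j$ follows.

(b) Fix $j$ with $\theta_j>0$. The conditions \eqref{eq:kkt} with
$\sigma=e\sigma_j$ read $|u_j|\le1+\epsilon\Psi_j(e,s)$, where
$\Psi_j(e,s)=b_{j,e\sigma_j,s}-eD_s$. Thus every active column with label $j$
minimizes $\Psi_j$, and
\begin{equation}\label{eq:min}
|u_j|=1+\epsilon\min_{e,s}\Psi_j(e,s).
\end{equation}
Completing the square,
\[
\Psi_j(e,s)=\frac\Gamma2\big[(ec-a)^2-a^2\big]
+\Big[\frac{t^2}2+w_{j,e\sigma_j,s}-e\sum_{j'\in\cJ}F_s(j')u_{j'}\Big].
\]
The last bracket is at most $50n^2$ in absolute value. Suppose that a point of
$\cC\cup(-\cC)$ other than $ec$ lies in the closed interval between $ec$ and $a$.
Moving to it lowers the first term by at least $\Gamma\zeta^2/2=200n^2$, so
$(e,s)$ is not a minimizer. Hence there is no such point for an active column.
Since $a>0$, each of the two hypotheses in (b) now gives $e=1$ and
$d(c,a)\le1$.

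(c) As $a$ is in range, $\lambda=O(1)$. By \eqref{eq:split},
$\theta_j=|y_{[j]}|+O(\epsilon)>0$ and $\sigma_j=\sign(y_{[j]})$. Thus
$u_j=\sigma_j+O(\epsilon)$ and $\sum_jg(j)u_j=\tau+O(\epsilon)$. Fix $c$. Up to
terms that do not depend on $t$, the value $\Psi_j(1,(t,c))$ is
\[
\frac{(t-\tau)^2}{2}+w_{j,\sigma_j,(t,c)}
-\kappa\sum_{j'\in\cJ}v_l(t,g(j'))u_{j'}+O(\epsilon),
\]
where the sum is present only if $d(c,a_l)\le2$. As $t$ varies, the terms after
the first change by at most $1/8+2/8+O(\epsilon)<1/2$. So $t=\tau$ is the only
minimizer. Together with (b) and \eqref{eq:min}, this gives \eqref{eq:resid}
with $\psi(c)=\Gamma c^2/2+\tau^2/2-D_{(\tau,c)}$.
\end{proof}

\subsubsection{The selected penalty and the augmented fit}

\begin{proof}[Proof of Theorem~\ref{thm:program}]
\emph{Step 1: a typical sample.} Let $A$ and $A_k$ be the sums of the responses
with label $0$ in $\{1,\dots,n\}$ and in $I_k$. We claim that the following hold
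with probability tending to one.
\begin{enumerate}
\item[(i)] $J_{n+1}\ne0$, the nonzero labels among $J_1,\dots,J_{n+1}$ are
distinct, and $n^{-2}\le|Y_i|\le\log n$ for $i\le n$.
\item[(ii)] All $T_k$, and both numbers $T\pm g(J_{n+1})$, lie in $\cT$.
\item[(iii)] $A$ and all $A_k$ are at least $1$, with $d(A,n\pi)\le1/2$ and
$d(A_k,(n-m)\pi)\le1/2$.
\item[(iv)] For all $t\in\mathbb Z$ and all $l$,
\[
1+\#\{i\le n:J_i=0\}+\#\{i\le n:J_i>J_{n+1},\ t-h_i\in B_l\}\le\alpha(n+1).
\]
\item[(v)] In the $K$-fold scheme, $\sum_{i\in V_k^\circ}Y_i\ge N_k/2>0$ for each
$k$, where $N_k=\sum_{i\in V_k^\circ}|Y_i|$.
\end{enumerate}
Property (i) is a union bound. Properties (ii) and (iii) follow from Chebyshev's
inequality, since $\E h_i=0$, $|h_i|\le Q$ and $n\pi=n^{1/4}$. For leave-one-out
we also use $|T_k-T|\le Q$ and $|A_k-A|\le\log n$. Property (v) follows from
$\E Y=1$ and $\E|Y|\le\sqrt2$.

For (iv), condition on $J_{n+1}$ and put $z=J_{n+1}/M$. The probability that
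$J_i>J_{n+1}$ and $h_i$ has a given residue modulo $Q$ is at most $(1-z)/Q+1/M$.
By Chebyshev's inequality, with probability tending to one all $Q$ corresponding
counts are at most $n(1-z)/Q+n^{2/3}$. The left side of (iv) is then at most
$\alpha n(1-z)+o_P(n)$, uniformly in $t$ and $l$. As $z$ is asymptotically
uniform on $(0,1)$, (iv) follows.

In Steps 2--4 we fix $n$ and a sample satisfying (i)--(v), and let
$\epsilon\to0$.

\emph{Step 2: the criterion on the grid.} Let $f$ be a fit on $I_k$ at
$\lambda\ge\lambda_1$. By Lemma~\ref{lem:fit}(a) and (iii),
\begin{equation}\label{eq:clock}
d\big(a,(n-m)\pi/\lambda\big)\le1 .
\end{equation}
The nonzero labels in $V_k$ do not occur in $I_k$, so \eqref{eq:fresh} gives
\begin{align}
\Delta_k(\lambda)&:=\frac1{2\epsilon}\sum_{i\in V_k}\big[Y_i^2-(Y_i-f(J_i))^2\big]\nonumber\\
&\phantom{:}=\sum_{\rm active}e\,\theta_{j,\sigma,s}\sum_{i\in V_k^\circ}Y_iF_s(J_i)
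+O(\epsilon).\label{eq:gain}
\end{align}
Minimizing $\CV$ is the same as maximizing $\sum_k\Delta_k$. At
$\lambda=\lambda_l$ we have $d(a,a_l)\le1$. By Lemma~\ref{lem:fit}(b,c), every
active column has $e=1$, $t=T_k$ and $d(c,a_l)\le2$, and
$\sum_j\theta_j=Z_k+O(\epsilon)$. Hence
\begin{equation}\label{eq:pred}
f(J_i)=\epsilon Z_k\big[T_k\,g(J_i)+8n+\kappa v_l(T_k,g(J_i))\big]+O(\epsilon^2),
\qquad i\in V_k^\circ .
\end{equation}
So $\sum_k\Delta_k(\lambda_l)$ equals $\kappa W_l+O(\epsilon)$ plus a term that
does not depend on $l$. For small $\epsilon$, every grid choice therefore has an
index that maximizes $W_l$.

\emph{Step 3: penalties off the grid, in the $K$-fold scheme.} Suppose first that
$d(\lambda,\lambda_l)>4$ for all $l$. An active column with $d(c,a_l)\le2$ would
have $d(c,a)\le1$ by Lemma~\ref{lem:fit}(b), and \eqref{eq:clock} would give
$d(\lambda,\lambda_l)\le4$. So $G_s=0$ for every active column. By
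\eqref{eq:gain}, \eqref{eq:pred} and (v),
\[
\Delta_k(\lambda)\le nZ_kN_k+O(\epsilon),\qquad
\Delta_k(\lambda_1)\ge(3n-1)Z_kN_k-O(\epsilon).
\]
Since $Z_kN_k>0$, such a $\lambda$ is not a CV choice.

Suppose next that $d(\lambda,\lambda_l)\le4$. Then $d(a,a_l)\le5$, so $a$ is in
range. Every active column has $e=1$, $t=T_k$ and $d(c,a_l)\le6$, and again
$\sum_j\theta_j=Z_k+O(\epsilon)$. For such a column $G_s$ is either
$8n+\kappa v_l(T_k,g(\cdot))$ or $0$. By (v), the first alternative gives the
larger inner sum in \eqref{eq:gain}. Hence
$\Delta_k(\lambda)\le\Delta_k(\lambda_l)+O(\epsilon)$.

All error terms are uniform in $\lambda$. For small $\epsilon$, every CV choice
thus satisfies $d(\hat\lambda,\lambda_l)\le4$ for some maximizer $l$ of $W_l$.

\emph{Step 4: collapse.} Suppose that $\cE$ occurs. By Steps 2 and 3, there is an
$l$ with $d(\hat\lambda,\lambda_l)\le4$ and $T\in B_l$. Let $1/n\le|y|\le n$, and
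consider the augmented fit at penalty $\gamma\hat\lambda$. By (iii) and
Lemma~\ref{lem:fit}(a), $d(a,a_l')\le5$. Lemma~\ref{lem:fit}(c) applies with
$\tau=T+h_{n+1}$, where now $h_{n+1}=\sign(y)g(J_{n+1})$. Every $c$ in the minimum
\eqref{eq:resid} has $d(c,a_l')\le6$. So the absolute residuals of the
observations with nonzero labels are ordered exactly as the numbers
\[
J_i\,\mathbf 1(\tau-h_i\in B_l).
\]
Since $\tau-h_{n+1}=T\in B_l$, the number belonging to the test point is
$J_{n+1}>0$. By (iv), at most $\alpha(n+1)$ absolute residuals are as large as
$|r_{n+1}(y)|$. Hence $y\notin\hat C_{\gamma\hat\lambda}$.

\emph{Step 5: the choice of $\epsilon$.} For each sample satisfying (i)--(v) and
$\cE$, we have proved collapse for all $\epsilon$ below a positive threshold. The
law of the labels and responses does not depend on $\epsilon$. Any nonrandom
$\epsilon=\epsilon_n$ that is below this threshold except with probability $1/n$
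completes the proof.
\end{proof}

\subsection{Failure of $K$-fold cross-validation}
Let $U_1,\dots,U_K$ be independent and uniform on $[0,1]$, and put
\[
q=P\big(|U_1+\dots+U_K-K/2|\le L\alpha/2\big).
\]

\begin{theorem}\label{thm:kfold}
Fix $\alpha\in(0,1)$, $\gamma>0$, $K\ge2$ and a grid of $L$ penalties. For all
large $n$ divisible by $K$, there is a linear model $Y=X'\beta^*+\xi$, with
$p\le n^3$ and $\xi\sim N(0,1)$ independent of $X$, such that for every $K$-fold
CV choice $\hat\lambda$,
\[
\liminf_{n\to\infty}P(\hat C_{\gamma\hat\lambda}\text{ collapses})\ge q,\qquad
\limsup_{n\to\infty}P(Y_{n+1}\in\hat C_{\gamma\hat\lambda})\le1-q .
\]
In particular, the coverage tends to zero if $L\ge K/\alpha$.
\end{theorem}

\begin{remark}
The density of $U_1+\dots+U_K$ is symmetric and unimodal on $[0,K]$, so
$q\ge\min(1,L\alpha/K)$. The miscoverage of a grid choice is always at most
$L\alpha$. For fixed $K$, the Bonferroni correction of the nominal level is
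therefore necessary up to a constant factor.
\end{remark}

\begin{remark}
Multiplying each pair $(X_i,Y_i)$ by an independent random sign changes neither
the Lasso objective nor any absolute residual. So the covariates and the response
may be taken to have mean zero.
\end{remark}

Below, $\{x\}$ is the fractional part of a real number $x$, and
$\|x\|_{\mathbb Z}$ is its distance to the nearest integer.

\begin{proof}[Proof of Theorem~\ref{thm:kfold}]
Take $Y\sim N(1,1)$. Let $\mu_l=K/2+(l-(L+1)/2)\alpha$, and define
\[
v_l(t,g)=-\Big(\{t/Q\}-\frac{\mu_l}K\Big)^2,\qquad
B_l=\Big\{t:\Big\|\frac{(K-1)t}{Q}-\mu_l\Big\|_{\mathbb Z}\le\frac\alpha2+n^{-1/8}\Big\}.
\]
For large $n$ the prime $Q$ exceeds $K$, so $K-1$ is invertible modulo $Q$. Thus
$B_l$ has density at most $\alpha+2n^{-1/8}+1/Q$, and we have a program.

Put $S_k=\{T_k/Q\}$ and $S=\sum_kS_k$. Each observation lies in $K-1$ of the sets
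$I_k$, so
\begin{equation}\label{eq:congruence}
S\equiv(K-1)T/Q\pmod 1 .
\end{equation}
The weights $\omega_k=Z_k\sum_{i\in V_k^\circ}Y_i$ satisfy
$\omega_k/n^2=(K-1)K^{-2}\E|Y|+O_P(n^{-1/2})$. Up to a term that does not depend
on $l$,
\begin{equation}\label{eq:parabola}
W_l=-\frac{\sum_k\omega_k}{K^2}\,(\mu_l-\tilde S)^2,\qquad
\tilde S=\frac{K\sum_k\omega_kS_k}{\sum_k\omega_k}=S+O_P(n^{-1/2}).
\end{equation}
Suppose that the weights are positive and $|S-K/2|\le L\alpha/2$. Then some
$\mu_l$ is within $\alpha/2$ of $S$, so every maximizer of $W_l$ has
$|\mu_l-S|\le\alpha/2+2|\tilde S-S|$. By \eqref{eq:congruence},
\[
P(\cE)\ge P(|S-K/2|\le L\alpha/2)-o(1).
\]

To find the law of $S$, condition on the responses and on which labels are zero.
With probability tending to one, each fold contains a nonzero label. The fold
totals $T-T_k$ are then independent and uniform modulo $Q$. The linear map from
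these totals to $(T_1,\dots,T_K)$ has determinant $\pm(K-1)$, so it is a
bijection modulo $Q$. Hence the $S_k$ are independent and uniform on
$\{0,1/Q,\dots,(Q-1)/Q\}$, and $S$ converges in law to $U_1+\dots+U_K$. Therefore
$\liminf P(\cE)\ge q$, and Theorem~\ref{thm:program} gives the first claim. The
second follows because $P(1/n\le|Y_{n+1}|\le n)\to1$.
\end{proof}

The differences in validation error in this example are tiny, but they are
statistically significant. Cross-validation with confidence
\citep[CVC;][Section~3.2.2 of the arXiv version]{Lei20} compares each candidate
with every other one. Its statistic is $\sqrt n$ times the mean of the $n$ paired
loss differences, divided by their standard deviation after centering within
folds. A candidate is discarded if its largest statistic is significant against
a bootstrap maximum of $L-1$ centered Gaussians with variances at most one.

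\begin{corollary}\label{cor:cvc}
The models in Theorem~\ref{thm:kfold} can be chosen so that, with probability
tending to one, the grid choice is unique and $K$-fold CVC at any fixed level
discards all other grid values. The bounds of Theorem~\ref{thm:kfold} thus hold
for any selection from the CVC set, with the grid choice used if that set is
empty.
\end{corollary}

\begin{proof}
The limit law of $\tilde S$ is continuous. With probability tending to one,
$\tilde S$ is therefore at distance at least $n^{-1/4}$ from every midpoint
$(\mu_l+\mu_{l'})/2$. By \eqref{eq:parabola}, $W$ then has a unique maximizer
$l^*$, and $W_{l^*}-W_l\ge c_0n^{7/4}$ for $l\ne l^*$, with a constant $c_0>0$. By
\eqref{eq:pred}, the loss of $l$ minus that of $l^*$ at $i\in V_k$ is
\[
2\epsilon\kappa Z_kY_i\,(v_{l^*}-v_l)(T_k,g(J_i))\,\mathbf 1(J_i\ne0)+O(\epsilon^2).
\]
Decrease $\epsilon_n$ until the remainder is at most $\epsilon\kappa$. The mean of
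these differences is then at least $c_0\epsilon\kappa n^{3/4}$, and their root mean
square is $O_P(\epsilon\kappa n)$. Centering does not increase the latter. Hence
the statistic for $l$ against $l^*$ tends to infinity in probability.
\end{proof}

\subsection{The exact worst case for leave-one-out cross-validation}
A leave-one-out loss depends on the whole training sample, through the fit and
the validation point together. This removes the factor $K$.

\begin{theorem}\label{thm:loo}
Fix $\alpha\in(0,1)$, $\gamma>0$ and a grid of $L$ penalties. Let $\hat\lambda$ be
a leave-one-out grid choice. Then
\[
\lim_{n\to\infty}\ \inf\ P(Y_{n+1}\in\hat C_{\gamma\hat\lambda})=\max(1-L\alpha,0),
\]
where the infimum is over all dimensions and all distributions of $(X,Y)$. The
limit is the same if the infimum is restricted to linear models with independent
$N(0,1)$ noise and $p\le n^3$.
\end{theorem}

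\begin{proof}
The lower bound is the union bound over the $L$ sets $\hat C_{\gamma\lambda_l}$.
For the upper bound take $Y\sim N(1,1)$ and the program
\[
B_l=\big\{t:(l-1)\alpha\le\{t/Q\}<l\alpha\big\},\qquad
v_l(t,g)=\mathbf 1(t+g\in B_l).
\]
The sets $B_l$ are disjoint, and some may be empty. If $Y_k>0$, then
$T_k+g(J_k)=T$. Suppose that $T\in B_{l^*}$. In \eqref{eq:W}, every positive
response with a nonzero label then contributes to $W_{l^*}$ and to no other vote.
So $W_l\le0$ for $l\ne l^*$, while
\[
W_{l^*}\ge\sum_{k:J_k\ne0}Z_kY_k=n^2\big(\E|Y|+o_P(1)\big).
\]
Given that some label is nonzero, $T$ is uniform modulo $Q$. Hence
$\liminf P(\cE)\ge\min(1,L\alpha)$, and Theorem~\ref{thm:program} applies.
\end{proof}

When $L=1$ there is no selection, and we obtain the phenomenon of \citet{BB23}
for the Lasso itself.

\begin{corollary}\label{cor:conditional}
For every fixed $\lambda>0$, there are linear models with independent $N(0,1)$
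noise and $p\le n^3$ such that, for every $\eta>0$,
\[
\liminf_{n\to\infty}P\Big(P\big(Y_{n+1}\in\hat C_\lambda\mid(X_i,Y_i)_{i=1}^n\big)
\le\eta\Big)\ge\alpha .
\]
\end{corollary}

\begin{proof}
Use the preceding program with $L=1$, $\lambda_1=\lambda$ and $\gamma=1$. The
event $\cE=\{T\in B_1\}$ is determined by the training sample, and
$P(\cE)\to\alpha$. Theorem~\ref{thm:program} gives
$P(\cE,\ Y_{n+1}\in\hat C_\lambda)\to0$. Now apply Markov's inequality.
\end{proof}

\subsection{When is hold-out validation safe?}
In cross-validation, each observation is used in some fit, and a fit can be very
sensitive to one observation. With a single split, the validation points enter
the selection only through sums of losses. This limits their influence, whatever
the estimators are.

\begin{theorem}\label{thm:holdout}
Let $\hat l$ be the smallest index that minimizes the hold-out error on a set of
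size $m$, and let $\hat\lambda=\lambda_{\hat l}$.
\begin{enumerate}
\item[(a)] For every $n$, every grid and every distribution,
\[
P(Y_{n+1}\in\hat C_{\gamma\hat\lambda})\ge1-\alpha-L\sqrt{\frac{2\log L}{m}} .
\]
The same bound holds for any $L$ symmetric regression algorithms in place of the
Lasso fits, and for any real-valued validation loss.
\item[(b)] Fix $\alpha$ and $\gamma$, and let $\lambda_l=2^l$. Suppose that
$m\to\infty$, $m\le n/2$ and $L/\sqrt m\to b\in(0,\infty]$. Then there are
distributions, depending on $n$, for which
\[
\limsup_{n\to\infty}P(Y_{n+1}\in\hat C_{\gamma\hat\lambda})
\le(1-\alpha)\,P\big(|N(0,1)|>\sqrt3\,\alpha b\big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The split is used only to choose the index. The conformal set is fitted and
calibrated on all $n$ observations. The first half of the proof of (a) bounds the
average sensitivity of the minimizer of $L$ affine functions on the cube. The
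order of that bound also follows by applying the theorem of \citet{Kane14} on
intersections of half-spaces to each of the $L$ cells. We give a direct argument
with an explicit constant.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:holdout}]
(a) Write $V=V_1$ and $z_i=(X_i,Y_i)$. We first bound the probability that
$\hat l$ changes when one validation point is replaced by an independent copy.
Condition on the data in $I_1$, so that the loss functions $\ell_1,\dots,\ell_L$
are fixed. For $i\in V$, draw a copy $\tilde z_i$ and a random sign $\xi_i$, all
independently. Use $z_i$ if $\xi_i=1$ and $\tilde z_i$ otherwise. Condition on
all the points, let $l(\xi)$ be the selected index, and put
\[
x_{il}=\ell_l(z_i)-\ell_l(\tilde z_i),\qquad
\rho_{il}=\#\{l':x_{il'}>x_{il}\}-\frac{L-1}2 .
\]
Changing $\xi_i$ from $-1$ to $1$ adds $x_{il}$ to the error of candidate $l$. If
the selection moves from $l$ to $l'\ne l$, then $x_{il'}<x_{il}$, because ties
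are always broken in the same way. In that case $\rho_{il'}\ge\rho_{il}+1$.
Therefore
\begin{align*}
\sum_{i\in V}P_\xi(\text{flipping }\xi_i\text{ changes }l(\xi))
&\le2\,\E_\xi\sum_{i\in V}\xi_i\rho_{i,l(\xi)}\\
&\le2\,\E_\xi\max_l\sum_{i\in V}\xi_i\rho_{il}\le(L-1)\sqrt{2m\log L}.
\end{align*}
The last step is the maximal inequality for sub-Gaussian variables, with
$|\rho_{il}|\le(L-1)/2$. After averaging over the points, the $m$ terms on the
left are equal.

Let $V'$ be obtained from $V$ by replacing one fixed element with $n+1$, and let
$\tilde l$ be the index selected on $V'$. We have shown that
\begin{equation}\label{eq:stable}
P(\hat l\ne\tilde l)\le(L-1)\sqrt{2\log L/m}.
\end{equation}
Fit the $l$th conformal model to the $n+1$ true observations. Let $R_l$ be the set
of $i$ with $\#\{i':|r_{i'}|\ge|r_i|\}\le\alpha(n+1)$. Then
$|R_l|\le\alpha(n+1)$, and the $l$th conformal set misses $Y_{n+1}$ exactly when
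$n+1\in R_l$. Since $\tilde l$ is symmetric in the observations of $V'$,
\[
P(n+1\in R_{\tilde l})=\frac{\E|R_{\tilde l}\cap V'|}{m}
\le\frac{\E\max_l|R_l\cap V'|}{m}.
\]
By exchangeability, $V'$ on the right may be replaced by a uniformly random
$m$-subset of $\{1,\dots,n+1\}$ that is independent of the data. Given the data,
each count is then hypergeometric with mean at most $\alpha m$. It is sub-Gaussian
with variance proxy $m/4$ \citep[Section~6]{Hoeffding63}. The right side is thus
at most $\alpha+\sqrt{\log L/(2m)}$. Adding \eqref{eq:stable} proves (a).

(b) Take $Y\equiv1$ and $\delta=1/20$. Let $\mu_l=(l-(L+1)/2)\alpha$, and use the
program
\[
v_l(t,g)=\frac{\mu_lg}{Q}+\frac{\mu_l\{t/Q\}-\mu_l^2/2}{m},\qquad
B_l=\Big\{t:\Big\|\frac tQ-\mu_l\Big\|_{\mathbb Z}\le\frac\alpha2+n^{-1/8}\Big\}.
\]
Put $H=\sum_{i\in V}g(J_i)/Q$ and $S=\{T_1/Q\}+H$, so that $S\equiv T/Q$ modulo
$1$. By the central limit theorem, $H/\sqrt m$ converges in law to $N(0,1/12)$.
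With $m'=|V^\circ|$,
\[
W_l=\frac{Z_1m'}{m}\Big(\mu_l\tilde S-\frac{\mu_l^2}2\Big),\qquad
\tilde S=\{T_1/Q\}+\frac m{m'}H=S+O_P(\pi\sqrt m).
\]
So the maximizers of $W_l$ are the indices with $\mu_l$ nearest to $\tilde S$.
Note that $\pi\sqrt m\le n^{-1/4}$.

If $|H|\le L\alpha/2-1$, then some $\mu_l$ is within $\alpha/2$ of $S$. As in the
proof of Theorem~\ref{thm:kfold}, $\cE$ then occurs outside an event of vanishing
probability. If $|H|\ge L\alpha/2+1$, the maximizer is $1$ or $L$ according to the
sign of $H$. Now $T_1$ is independent of $H$, and it is uniform modulo $Q$ given
that $I_1^\circ$ is nonempty. Hence $T$ falls in the corresponding set $B_l$ with
conditional probability $\alpha+o(1)$. The remaining values of $H$ have vanishing
probability. Thus
\[
P(\cE^c)\to(1-\alpha)\,P\big(|N(0,1)|>\sqrt3\,\alpha b\big),
\]
and Theorem~\ref{thm:program} completes the proof.
\end{proof}

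\section{Discussion}\label{sec:discussion}

The requirement that the penalty be fixed, or be chosen without breaking the
symmetry, cannot be dropped from the coverage guarantee of the conformal Lasso.
Convexity, a correct linear model, Gaussian noise and a grid of bounded size do
not together replace it. A user who wants to keep the homotopy of \citet{Lei17}
and a distribution-free guarantee can run it at level $\alpha/L$ after a grid
search. If a vanishing loss is acceptable, the user can instead tune on one split
with $L^2\log L=o(m)$.

These are worst-case results, and they do not conflict with the good empirical
coverage in \citet{Lei17} or with the theory of \citet{GC25}. Our designs have
far more columns than observations and are extremely collinear. Their scale
places the prescribed grid close to interpolation. Theorem~\ref{thm:kfold} shows
that cross-validation prefers these penalties to all substantially larger ones.
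It does not cover a search that is confined to a fixed fraction of the
data-dependent penalty at which the fit becomes zero, and we have not treated an
unpenalized intercept. Most residuals in our examples are tiny and nearly tied,
so adding a margin to the conformal quantile, as in \citet{LB23}, is a different
procedure to which our bounds do not apply.

Two quantitative gaps remain. For $K$-fold grid choices with $1<L<K/\alpha$, we
have placed the asymptotic worst-case miscoverage only between $q$ and
$\min(1,L\alpha)$. For hold-out validation, the largest safe grid size is
determined only up to a factor of order $\sqrt{\log m}$.

\end{document}
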